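# Logarithmic-Size Core Kernels for Multiple Kernel Clustering from an Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A core kernel is a set of small matrices on which a multiple kernel clustering (MKC) algorithm learns almost the same kernel weights as on the full $n\times n$ base kernels. Under an eigengap assumption, Liang et al. (2025) reach weight error $\varepsilon$ with matrices of size $O(\varepsilon^{-2}\log n)$, built from $O(n\varepsilon^{-2}\log n)$ kernel evaluations. We reduce the size to $O(\log(1/\varepsilon))$ and the expected construction cost to $O(\varepsilon^{-2})$, and we prove that this cost is optimal. One core kernel serves SimpleMKKM and its regularized version for all values of the hyperparameter. With size $O(\log^{m-1}(1/\varepsilon))$, where $m$ is the number of kernels, the construction preserves the kernel alignments at every weight vector. The exponent $m-1$ is optimal when the clustering subspaces must also be linearly recoverable. We extend the results to matrix-induced regularization, and we show that polylogarithmic size remains possible without an eigengap if the $k$-th eigenvalue is bounded below.

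## 1. Introduction

Multiple kernel clustering learns a combination of $m$ base kernels together with a partition of $n$ points into $k$ clusters. Widely used algorithms include SimpleMKKM (SMKKM; Liu, 2022), SMKKM-KWR (Li et al., 2023) and MKKM-MR (Liu et al., 2016). Each solves an $n\times n$ eigenproblem in every iteration, although the weight vector being learned has only $m$ entries.

Liang et al. (2023) showed that a uniform subsample gives approximate SMKKM weights, and Liang et al. (2024) studied an anchor-based alternative. Liang et al. (2025) then introduced core kernels and the construction SVD-CK. Their main result, Theorem 4.4, states that size $O(\varepsilon^{-2}\log(n/\delta))$ suffices for SMKKM and SMKKM-KWR with probability $1-\delta$. Their Theorem 4.5 gives the same size for MKKM-MR. We know of no better bounds for this problem.

Both subsampling and SVD-CK keep one row for each sampled point, so the sampling error dictates the size. We separate these two quantities. Many samples are used to estimate a few inner products, and the core kernel is assembled from those inner products. For SMKKM and constant failure probability, the bounds compare as follows.

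| Method | Size | Kernel evaluations |
|---|---|---|
| Uniform sampling (Liang et al., 2023) | $\widetilde O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-4})$ |
| SVD-CK (Liang et al., 2025) | $O(\varepsilon^{-2}\log n)$ | $O(n\varepsilon^{-2}\log n)$ |
| Theorem 4.3, all weight vectors | $O(\log^{m-1}(1/\varepsilon))$ | $O(\varepsilon^{-2})$ |
| Theorem 4.4, all hyperparameters | $O(\log(1/\varepsilon))$ | $O(\varepsilon^{-2})$ |

Section 5 gives lower bounds on both resources. All proofs are in the appendix.

## 2. Related Work

**Basic notations and assumptions.** The base kernels $K_1,\dots,K_m$ are positive semidefinite (PSD) $n\times n$ matrices with diagonal entries at most 1. A kernel evaluation reads one entry. Put $A_p=K_p/n$. For $w$ in the simplex $\Delta\subset\mathbb R^m$, put $A_w=\sum_pw_pA_p$, and likewise for other families of matrices. Eigenvalues are in decreasing order and padded with zeros. The norm $\|\cdot\|$ is Euclidean or spectral.

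As in Liang et al. (2025), $m$, $k$ and the gap $g$ of Assumption 3.1 are constants. The symbols $O$, $\Omega$ and $\lesssim$ hide factors depending only on them, unless stated otherwise. We take $\varepsilon,\delta\in(0,1/2)$ and count operations on real numbers, charging polynomial cost for an eigendecomposition.

### 2.1. Multiple Kernel Clustering

Let $P_w$ project onto the top $k$ eigenvectors of $A_w$. Define the *alignments* and their weighted sum by

$$t_p(w)=\operatorname{tr}(A_pP_w),\qquad F(w)=\sum_pw_pt_p(w)=\sum_{j\le k}\lambda_j(A_w).$$

Kernel weights $\gamma\in\Delta$ enter through their squares, so we set $w(\gamma)_p=\gamma_p^2/\sum_i\gamma_i^2$. Consider

$$f_\nu(\gamma)=\|\gamma\|^2\big(F(w(\gamma))+\nu\big),\qquad \nu\ge0.$$

SMKKM minimizes $f_0$ over $\Delta$. SMKKM-KWR adds the penalty $\nu\|\gamma-\mathbf 1/m\|^2$, which gives $f_\nu$ up to a constant. These problems are convex, and we denote their minimizers by $\alpha_\nu$.

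MKKM-MR also uses $\tau_p=\operatorname{tr}A_p$ and $M_{pp'}=\operatorname{tr}(A_pA_{p'})$. It repeats the update

$$\gamma\leftarrow\arg\min_{\beta\in\Delta}\ \beta^\top\big(\operatorname{diag}(\tau-t(w(\gamma)))+\nu M\big)\beta.\tag{1}$$

### 2.2. Spectral Approximation

For one bounded PSD matrix, $\widetilde O(\varepsilon^{-3})$ entries suffice to estimate all normalized eigenvalues within $\varepsilon$ (Swartworth & Woodruff, 2025; Bhattacharjee et al., 2026). These results need no spectral assumption, but they do not address the alignments of several kernels.

Exponentially accurate subspaces for parameter-dependent eigenproblems are known; see Sirković & Kressner (2016) and Srivastava (2026). Our last compression step follows that approach. Applied directly, it would need eigenvectors of the full matrices.

Rayleigh–Ritz approximation with noisy Gram matrices has been analyzed for quantum Krylov methods (Epperly et al., 2022; Kirby, 2024). Adding a multiple of the identity to both matrices is due to Zhang et al. (2024), and Kirby interprets the noise through a modified operator and subspace. We need a version that treats $m$ matrices jointly and bounds each alignment error linearly in the noise.

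## 3. Uniform Core Kernel and Its Application to Kernel Weights

### 3.1. Definition of Uniform Core Kernel

**Assumption 3.1.** For a known $g\in(0,1]$ and every $w\in\Delta$, $\lambda_k(A_w)-\lambda_{k+1}(A_w)\ge g$.

**Remark.** Assumption 3.2 of Liang et al. (2025) implies this condition, since $\gamma\mapsto w(\gamma)$ is onto and $\|\gamma\|\le1$. We do not need their first $k-1$ gaps or their positive lower bound on kernel values.

Size is informative only when one core kernel serves many runs. Indeed, once positive weights $\alpha$ are known, SMKKM returns them on the $k\times k$ matrices $I_k/\alpha_p$. We therefore ask for guarantees over all weight vectors or all hyperparameters. A tilde marks quantities computed from a core kernel.

**Definition 3.2.** PSD matrices $\tilde A_1,\dots,\tilde A_m\in\mathbb R^{s\times s}$ form an *$\varepsilon$-uniform core kernel* of size $s$ if, for all $w\in\Delta$ and all $p$,

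$$\lambda_k(\tilde A_w)>\lambda_{k+1}(\tilde A_w)\quad\text{and}\quad|\tilde t_p(w)-t_p(w)|\le\varepsilon.$$

It is *liftable* if some $Q\in\mathbb R^{n\times s}$ satisfies $\|Q\tilde P_wQ^\top-P_w\|_F^2\le\varepsilon$ for all $w\in\Delta$.

### 3.2. Approximation of Kernel Weights

**Theorem 3.3.** *Under Assumption 3.1, every $\varepsilon$-uniform core kernel satisfies*

$$\|\tilde\alpha_\nu-\alpha_\nu\|_1\le\frac{2m\varepsilon}{kg+\nu}\qquad\text{for all }\nu\ge0.$$

*Moreover, let $\Psi:\Delta\times\mathbb R^m\to\Delta$ be Lipschitz. From a common starting point, $T$ steps of $\gamma\leftarrow\Psi(\gamma,t(w(\gamma)))$ on the original and core kernels give results within $O_{T,\Psi}(\varepsilon)$ of each other.*

**Remark.** The first bound concerns converged weights and involves no iteration count. The second is the type of step-by-step comparison made by Liang et al. (2025).

## 4. Construction Method and Theoretical Analysis

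### 4.1. Construction Idea

A constant number of Cholesky steps with random pivots (cf. Chen et al., 2025) gives $A_p=U_pU_p^\top+R_p$ with a small PSD residual $R_p$. Put $U=[U_1,\dots,U_m]$. For $a\in\mathbb N^m$ with $|a|=\sum_pa_p$, let $R^{(a)}$ be the coefficient of $w^a$ in $R_w^{|a|}$.

A Neumann series expresses every leading eigenvector of every $A_w$ through the blocks $R^{(a)}U$. We keep the low orders and rescale them:

$$V=[V_a]_{|a|\le q},\qquad V_a=\chi^{|a|}R^{(a)}U.\tag{2}$$

This matrix has $O(q^m)$ columns and is never formed. We need only

$$G_0=V^\top V,\qquad G_p=V^\top A_pV\quad(1\le p\le m).$$

These matrices are expectations over random walks on the data points. Because the residuals are small, walks of constant expected length give estimators of bounded variance.

The estimator combines the von Neumann–Ulam scheme (Forsythe & Leibler, 1950), separation of a main part (Heinrich & Mathé, 1993), random truncation (Rhee & Glynn, 2015) and norm clipping (Catoni & Giulini, 2018).

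### 4.2. Random-Walk-based Core Kernel

**Algorithm 1** (RW-CK). The inputs are an accuracy $\eta$, the failure probability $\delta$ and the gap $g$. Set

$$\chi=2m/g,\qquad\theta=(2m\chi)^{-2},\qquad r=\lceil8/\theta^2\rceil,\qquad q=\lceil\log_2(1/\eta)\rceil.$$

1. **Deflate.** For each $p$, run $r$ Cholesky steps on $K_p$ with independent uniform pivots. A zero pivot gives a zero column. This defines
$$K_p(x,y)=u_p(x)^\top u_p(y)+\rho_p(x,y),\qquad u_p(x)\in\mathbb R^r,$$
whose terms are evaluated only on demand. Average $\rho_p(x,y)^2$ over $\lceil8\theta^{-4}\log(16m/\delta)\rceil$ uniform pairs. Repeat with fresh pivots and pairs until the average is at most $\theta^2/2$. Let $u(x)$ concatenate the $u_p(x)$.

2. **Define a random feature $\xi(x)$.** Draw $J$ with $\Pr[J\ge\ell]=2^{-\ell}$ for $\ell\ge0$. Set $x_0=x$ and draw $x_1,\dots,x_J$ independently and uniformly. For $|a|=\ell\le\min(J,q)$, set
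$$\xi_a(x)=(2\chi)^\ell\,\pi_a\,u(x_\ell),$$
where $\pi_a$ is the coefficient of $w^a$ in $\prod_{i=1}^\ell\sum_pw_p\rho_p(x_{i-1},x_i)$. The other blocks with $|a|\le q$ are zero.

3. **Estimate.** Draw independent uniform $x,y$, and conditionally independent features $\xi,\xi'$ at $x$ and $\xi''$ at $y$. Let $Y_0$ and $Y_p$ be the symmetric parts of $\xi\xi'^\top$ and $K_p(x,y)\xi\xi''^\top$. Multiply each $Y_i$ by $\min\{1,8m^2/(\eta\|Y_i\|_F)\}$. Let $\hat G_i$ be the average over $\lceil96m^2\eta^{-2}\log(4(m+1)/\delta)\rceil$ independent repetitions.

4. **Regularize.** Put $\Omega=\hat G_0+(1+4/g)\eta I$ and
$$B_p=\Omega^{-1/2}(\hat G_p+\eta I)\Omega^{-1/2}.$$
Report failure if $\Omega$ is not positive definite.

5. **Compress.** Map $[0,1]^{m-1}$ onto $\Delta$ by $\omega_p(y)=y_p\prod_{i<p}(1-y_i)$, with $y_m=1$. Take the tensor Chebyshev grid of degree $D=\lceil C\log(1/\eta)\rceil$, for a large constant $C$. Let $Q_2$ be an orthonormal basis for the span of the top $k$ eigenvectors of $B_{\omega(y)}$ over this grid. Output $\tilde A_p=Q_2^\top B_pQ_2$.

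In (2), $U_p$ has rows $u_p(x)^\top/\sqrt n$, and $R_p=[\rho_p(x,y)]/n$.

### 4.3. Theoretical Analysis of Random-Walk-based Core Kernel

The first lemma controls the sampling error and the cost.

**Lemma 4.1.** *With probability at least $1-\delta$, we have $\|R_p\|\le\theta$ for all $p$ and $\|\hat G_i-G_i\|_F\le\eta$ for $0\le i\le m$. Steps 1–3 use $O(\eta^{-2}\log(1/\delta))$ kernel evaluations and operations in expectation.*

The second lemma shows that $V$ represents the eigenvectors, and the derivatives of their span, with bounded coefficients. Fix $w$ and $p$, and let $(\lambda_j,h_j)_{j\le k}$ be the leading eigenpairs of $A_w$. Under Assumption 3.1, define $z_j$ by

$$(\lambda_jI-A_w)z_j=(I-P_w)A_ph_j,\qquad P_wz_j=0.\tag{3}$$

**Lemma 4.2.** *Suppose that all $\|R_p\|\le\theta$ and that $\lambda_k(A_w)\ge g$. For each $y\in\{h_1,\dots,h_k\}$ there is a vector $c$ with $\|c\|\lesssim1$ and $\|y-Vc\|\lesssim\sqrt\eta$. Under Assumption 3.1, the same holds for $y\in\{z_1,\dots,z_k\}$.*

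**Remark.** Regularization can move the eigenvectors by about $\sqrt\eta$. A duality argument of Aubin–Nitsche type (Lemma A.2) bounds the alignment error by products of two such errors. This is why $\eta$ can be of order $\varepsilon$.

**Theorem 4.3.** *Under Assumption 3.1, run Algorithm 1 with $\eta=c\varepsilon$ for a small constant $c$. With probability at least $1-\delta$, it outputs a liftable $\varepsilon$-uniform core kernel of size $O(\log^{m-1}(1/\varepsilon))$. It uses $O(\varepsilon^{-2}\log(1/\delta))$ kernel evaluations and operations in expectation.*

The optimal weights lie on a curve as $\nu$ varies. Compressing along this curve removes $m$ from the exponent and gives our improvement of Theorem 4.4 of Liang et al. (2025).

**Theorem 4.4 (main result).** *Under Assumption 3.1, one can construct $m$ PSD matrices of size $O(\log(1/\varepsilon))$ such that, with probability at least $1-\delta$,*

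$$\sup_{\nu\ge0}\|\tilde\alpha_\nu-\alpha_\nu\|_1\le\varepsilon.$$

*They are thus a core kernel for SMKKM and for SMKKM-KWR with every hyperparameter. The construction uses $O(\varepsilon^{-2}\log(1/\delta))$ kernel evaluations and operations in expectation.*

MKKM-MR needs $\tau$ and $M$, which depend on the whole spectrum. They can be stored beside the core kernel or encoded in it.

**Theorem 4.5.** *Under Assumption 3.1, each of the following constructions succeeds with probability at least $1-\delta$.*

*(a) Within the bounds of Theorem 4.3, one obtains an $\varepsilon$-uniform core kernel and separate estimates of $\tau$ and $M$ with entrywise error at most $\varepsilon$.*

*(b) From $O(\min\{n,\varepsilon^{-2}\log(1/\delta)\}^2)$ evaluations, in time polynomial in $1/\varepsilon$ and $\log(1/\delta)$, one obtains an $\varepsilon$-uniform core kernel of size $O(1/\varepsilon)$ whose own $\tilde\tau$ and $\tilde M$ have entrywise error at most $\varepsilon$. For $g\le1/(2k)$, this property requires size $\Omega(1/\varepsilon)$ on some inputs.*

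*In both cases, if $M\succeq\mu I$ and $\mu,\nu>0$, the weights after $T$ steps of MKKM-MR from a common starting point have error $O_{T,\mu,\nu}(\varepsilon)$.*

Polylogarithmic size does not depend on the eigengap.

**Theorem 4.6.** *Assume only that $\lambda_k(A_w)\ge g$ for all $w\in\Delta$. Steps 1–4 with $\eta=c\varepsilon^2$ give matrices of size $O(\log^m(1/\varepsilon))$ with $\sup_{\nu\ge0}\|\tilde\alpha_\nu-\alpha_\nu\|_1\le\varepsilon$, with probability at least $1-\delta$. The expected cost is $O(\varepsilon^{-4}\log(1/\delta))$.*

## 5. Lower Bounds

The following bounds hold even under the stronger assumptions of Liang et al. (2025).

**Theorem 5.1.** *Fix $m,k\ge2$, and let $\varepsilon$ be sufficiently small. Consider inputs of arbitrary size whose kernel values lie in $[1/3,2/3]$ and for which the first $k$ eigengaps of every $A_w$ are at least $4^{-k}/2$. Put $\ell_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

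*(a) Let $\delta\le1/16$. Any algorithm that reads kernel entries, possibly adaptively, and finds $\alpha_0$ within $\varepsilon$ in $\|\cdot\|_\infty$ with probability at least $1-\delta$ needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ expected evaluations on some input.*

*(b) On some input, every liftable $\varepsilon$-uniform core kernel has size $\Omega(\ell_\varepsilon^{\,m-1})$.*

*(c) On some input, every $\varepsilon$-uniform core kernel has size $\Omega(\ell_\varepsilon^{\,(m-1)/2})$.*

**Remark.** The cost in Theorems 4.3 and 4.4 is therefore optimal in both $\varepsilon$ and $\delta$. The size in Theorem 4.3 is optimal up to a power of $\log\log(1/\varepsilon)$.

## 6. Conclusion

Core kernels can be exponentially smaller than the samples used to build them, and their construction cost can be optimal and independent of $n$. The results are asymptotic: the constants in $m$ and $1/g$ are large, and we report no experiments. Two size questions remain open. Without liftability, the best exponent for uniform core kernels lies between $(m-1)/2$ and $m-1$. We also do not know whether the size in Theorem 4.4 is optimal.

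# A. Preliminaries of Proofs

### A.1. Concentration and Interpolation

**Lemma A.1.** *(i) (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Let $X_1,\dots,X_N$ be independent centered random vectors in a Hilbert space, with $\|X_i\|\le R$ and $\mathbb E\|X_i\|^2\le\sigma^2$. Then*

$$\Pr\Big[\Big\|\frac1N\sum_iX_i\Big\|\ge t\Big]\le2\exp\Big(-\frac{Nt^2}{2\sigma^2+2Rt}\Big).$$

*(ii) (Trefethen, 2013, Theorems 8.2 and 15.2.) Let a function be holomorphic and bounded by $C$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval. Its Chebyshev interpolant of degree $D$ has uniform error at most $4C\varrho^{-D}/(\varrho-1)$ on the interval. The interpolation operator has norm at most $1+\frac2\pi\log(D+1)$ in the supremum norm.*

Part (ii) extends to matrix-valued functions by applying linear functionals of norm one.

### A.2. Compression to a Subspace

Let $0\preceq A\preceq I$. Let $H$ contain its top $k$ orthonormal eigenvectors, with $AH=H\Lambda$ for diagonal $\Lambda$, and put $P=HH^\top$. If the $k$-th gap of $A$ is at least $g$, every rank-$k$ orthogonal projector $P'$ satisfies the standard inequality

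$$\operatorname{tr}A(P-P')\ge g\operatorname{tr}P(I-P')=\tfrac g2\|P-P'\|_F^2.\tag{4}$$

To see this, replace $A$ by $A-\lambda_{k+1}I$, which is at least $g$ on the range of $P$ and nonpositive on its complement.

**Lemma A.2.** *Let $Q$ have orthonormal columns, let $\Pi=QQ^\top$, and suppose $d_H:=\|(I-\Pi)H\|_F<1$.*

*(i) We have $0\le\sum_{j\le k}\big(\lambda_j(A)-\lambda_j(Q^\top AQ)\big)\le d_H^2$.*

*(ii) Suppose that $A$ has $k$-th gap at least $g$ and that $d_H^2\le g/2$. Then $Q^\top AQ$ has $k$-th gap at least $g/2$. If $\tilde P$ is its top-$k$ projector and $\hat P=Q\tilde PQ^\top$, then $\|\hat P-P\|_F^2\le2d_H^2/g$.*

*(iii) In the setting of (ii), let $C$ be symmetric with $\|C\|\le1$. Define $Z$ by $Z\Lambda-AZ=(I-P)CH$ and $PZ=0$, and put $d_Z=\|(I-\Pi)Z\|_F$. Then $d_Z\le\|Z\|_F\le\sqrt k/g$ and*

$$|\operatorname{tr}C(\hat P-P)|\lesssim d_H^2+d_Hd_Z.$$

*Proof.* (i) Each summand is nonnegative by interlacing. The projector $P'$ onto the range of $\Pi H$ has rank $k$ and satisfies $P'H=\Pi H$. By Ky Fan's principle,

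$$\sum_{j\le k}\lambda_j(Q^\top AQ)\ge\operatorname{tr}(AP')\ge\sum_{j\le k}\lambda_j\|\Pi h_j\|^2\ge\sum_{j\le k}\lambda_j-d_H^2.$$

(ii) By (i), the $k$-th eigenvalue falls by at most $d_H^2$, and the next one does not increase. The projector bound follows from (i) and (4).

(iii) The gap bounds each column of $Z$ by $1/g$. Choose an orthonormal basis $\hat H$ for the range of $\hat P$ with $H^\top\hat H$ symmetric and PSD. Put $E=\hat H-H$ and $e=\|E\|_F$. Then $H^\top E=-E^\top E/2$. The eigenvalues $c_j$ of $H^\top\hat H$ lie in $[0,1]$, so

$$e^2=2\sum_j(1-c_j)\le2\sum_j(1-c_j^2)=\|\hat P-P\|_F^2\le2d_H^2/g.$$

For $\hat\Lambda=\hat H^\top A\hat H$, we have

$$\hat\Lambda-\Lambda=\Lambda H^\top E+E^\top H\Lambda+E^\top AE,$$

and hence $\|\hat\Lambda-\Lambda\|_F\le2e^2$.

Let $X=E\Lambda-AE=\hat H\Lambda-A\hat H$. Then $\|X\|_F\le e$, because $\|\lambda_jI-A\|\le1$. Also $\Pi X=\hat H(\Lambda-\hat\Lambda)$, because $\Pi A\hat H=\hat H\hat\Lambda$. Splitting along $\Pi$ gives

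$$|\langle X,Z\rangle|\le e\,d_Z+2e^2\|Z\|_F.$$

Finally, the definition of $Z$ gives

$$\operatorname{tr}C(\hat P-P)=\langle E,CE\rangle+2\langle H^\top E,H^\top CH\rangle+2\langle X,Z\rangle.$$

Each of the first two terms is at most $e^2$ in absolute value. ∎

### A.3. Growth of the Objective

**Lemma A.3.** *Let $A_p$ be PSD matrices with $\lambda_k(A_w)\ge g$ on $\Delta$. Then $f_\nu$ has a unique minimizer $\alpha$ on $\Delta$, and $f_\nu(\alpha)\ge(kg+\nu)/m$. There are numbers $c_p$ such that, for all real $\gamma$ with $\sum_p\gamma_p=1$,*

$$f_\nu(\gamma)\ge\sum_pc_p\gamma_p^2\ge f_\nu(\alpha)\big(1+\|\gamma-\alpha\|_1^2\big).\tag{5}$$

*If $A_{w(\alpha)}$ has a positive $k$-th gap, then $c_p=t_p(w(\alpha))+\nu$.*

*Proof.* Let $\mathcal P$ be the convex hull of the rank-$k$ orthogonal projectors. Then

$$f_\nu(\gamma)=\max_{P\in\mathcal P}\sum_p\gamma_p^2\big(\operatorname{tr}(A_pP)+\nu\big).$$

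The sum is convex in $\gamma$ and affine in $P$, so it has a saddle point $(\alpha,P^*)$ on $\Delta\times\mathcal P$. Put $c_p=\operatorname{tr}(A_pP^*)+\nu$.

The value $v=f_\nu(\alpha)$ is at least $(kg+\nu)/m$, since $F\ge kg$ and $\|\alpha\|^2\ge1/m$. As $\alpha$ minimizes $\sum_pc_p\gamma_p^2$ with positive value, all $c_p$ are positive and $c_p\alpha_p=v$. Therefore

$$\sum_pc_p\gamma_p^2=v\Big(1+\sum_p\frac{(\gamma_p-\alpha_p)^2}{\alpha_p}\Big).$$

Cauchy–Schwarz gives (5), and uniqueness follows. Under a gap, (4) forces $P^*=P_{w(\alpha)}$. ∎

# B. Proofs of Theoretical Results

### B.1. Proof of Lemma 4.1

**Step 1.** Every Cholesky residual $\rho$ is PSD with diagonal at most 1. A pivot $x$ lowers the trace of $R=\rho/n$ by

$$\mathbb E_y\rho(x,y)^2/\rho(x,x)\ge\mathbb E_y\rho(x,y)^2,$$

where both sides are read as zero for a zero pivot. The expected decrease is thus at least $\|R\|_F^2$. The initial trace is at most 1 and $\|R\|_F$ never increases. After $r$ steps, therefore, $\mathbb E\|R\|_F^2\le1/r\le\theta^2/8$.

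By Markov's inequality, $\|R\|_F^2\le\theta^2/4$ with probability at least $1/2$. By Hoeffding's inequality, the test estimates $\|R\|_F^2$ within $\theta^2/4$ except with probability $\delta/(8m)$. So a round accepts with probability at least $1/4$, and it accepts a residual with $\|R\|_F>\theta$ with probability at most $\delta/(8m)$. The expected number of rounds per kernel is at most 4, and all accepted residuals satisfy $\|R_p\|\le\theta$ with probability at least $1-\delta/2$. Condition on this event.

**Steps 2–3.** Averaging over the walk shows that $\mathbb E\xi(x)^\top$ is $\sqrt n$ times row $x$ of $V$. Before clipping, therefore, $\mathbb EY_i=G_i$.

Since $R_p^2\preceq\theta R_p$, every $x$ satisfies

$$\mathbb E_y\rho_p(x,y)^2=n(R_p^2)_{xx}\le\theta\rho_p(x,x)\le\theta.$$

Moreover,

$$\sum_{|a|=\ell}\pi_a^2\le\prod_{i=1}^\ell\Big(\sum_p|\rho_p(x_{i-1},x_i)|\Big)^2.$$

Integrating out $x_\ell,\dots,x_1$ in turn bounds the expectation of this product by $(m^2\theta)^\ell$. As $\|u(x)\|^2\le m$,

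$$\mathbb E\|\xi(x)\|^2\le m\sum_{\ell\ge0}2^{-\ell}(4\chi^2m^2\theta)^\ell=2m.$$

Hence $\mathbb E\|Y_i\|_F^2\le4m^2$. Clipping at $8m^2/\eta$ changes the mean by at most $4m^2/(8m^2/\eta)=\eta/2$. Apply Lemma A.1(i) with $R=16m^2/\eta$, $\sigma^2=4m^2$ and $t=\eta/2$. Each of the $m+1$ estimates then fails with probability at most $\delta/(2(m+1))$.

**Cost.** A value of $u_p$ or $\rho_p$ costs $O(1)$. A feature has $O((J+1)^m)$ nonzero entries and is computed in time polynomial in $J$. All moments of $J$ are finite. With sparse outer products, one repetition of Step 3 therefore has expected cost $O(1)$. ∎

### B.2. Proof of Lemma 4.2

Put $L_p=U_pU_p^\top$ and $S_j=(\lambda_jI-R_w)^{-1}$. The eigenvalue equation and (3) give

$$h_j=S_jL_wh_j,$$

$$z_j=S_j(L_wz_j+L_ph_j)+S_jR_pS_jL_wh_j-\sum_{i\le k}(h_i^\top A_ph_j)\,S_jS_iL_wh_i.$$

For any $y$, both $L_wy$ and $L_py$ have the form $Uc$ with $\|c\|\le\|y\|$. Also $\|z_j\|\le1/g$ under Assumption 3.1.

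Since $\theta\le g/16$, the following series converge absolutely:

$$S_j=\sum_a\lambda_j^{-|a|-1}w^aR^{(a)},\qquad S_jR_pS_j=\sum_a\lambda_j^{-|a|-1}\frac{\partial w^a}{\partial w_p}R^{(a)},$$

$$S_jS_i=\sum_a\Big(\sum_{l=0}^{|a|}\lambda_j^{-l-1}\lambda_i^{l-|a|-1}\Big)w^aR^{(a)}.$$

The second series is the derivative of the first with $\lambda_j$ held fixed. Every scalar coefficient is at most $(|a|+1)g^{-|a|-2}$. Since $\chi=2m/g$, each vector $y$ in the lemma has an expansion

$$y=\sum_{a\in\mathbb N^m}V_ac_a,\qquad\|c_a\|\lesssim(|a|+1)(2m)^{-|a|}.$$

At most $m^\ell$ indices have $|a|=\ell$, and $\|V_a\|\le\sqrt m(\chi m\theta)^{|a|}\le\sqrt m$. For $c=(c_a)_{|a|\le q}$, it follows that

$$\|c\|\lesssim\sum_{\ell\ge0}(\ell+1)2^{-\ell}\lesssim1,\qquad\|y-Vc\|\lesssim\sum_{\ell>q}(\ell+1)2^{-\ell}\lesssim\sqrt\eta.\qquad∎$$

### B.3. Proof of Theorem 4.3

Work on the event of Lemma 4.1.

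**Step 4 is an exact compression.** Put $E_0=\Omega-G_0$ and $E_p=\hat G_p+\eta I-G_p$. Then

$$(4\eta/g)I\preceq E_0\preceq(2+4/g)\eta I,\qquad0\preceq E_p\preceq2\eta I.$$

Define

$$\bar A_p=A_p\oplus E_0^{-1/2}E_pE_0^{-1/2},\qquad Q_1=\begin{bmatrix}V\\E_0^{1/2}\end{bmatrix}\Omega^{-1/2}.\tag{6}$$

Direct multiplication gives $Q_1^\top Q_1=I$ and $Q_1^\top\bar A_pQ_1=B_p$.

The added blocks lie between $0$ and $(g/2)I$. Thus $\bar A_w$ has leading eigenpairs $(\lambda_j,(h_j,0))$, alignments $t_p(w)$, and $k$-th gap at least $g/2$. For $C=\bar A_p$, the matrix $Z$ of Lemma A.2 has columns $(z_j,0)$.

For $y$ and $c$ as in Lemma 4.2, the distance from $(y,0)$ to the range of $Q_1$ is at most

$$\|y-Vc\|+\|E_0^{1/2}c\|\lesssim\sqrt\eta.\tag{7}$$

So $d_H,d_Z\lesssim\sqrt\eta$ for all $w$ and $p$. By Lemma A.2, every $B_w$ has gap at least $g/4$, alignment error $O(\eta)$, and lifted projector error $O(\sqrt\eta)$. Also $0\preceq B_p\preceq I$.

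**Step 5.** Let $P_w^B$ be the top-$k$ projector of $B_w$. It is the Riesz integral of the resolvent over the circle with diameter $[\lambda_k(B_w)-g/8,\ \lambda_1(B_w)+g/8]$. This circle stays at distance at least $g/8$ from the spectrum.

For complex $w'$ with $\|w'-w\|_1<g/16$, the resolvent of $B_{w'}$ has norm at most $16/g$ on this circle. The integral therefore extends $P^B$ holomorphically, with Frobenius norm $O(1)$. These local extensions agree, since each selects the $k$ eigenvalues of largest real part.

The map $\omega$ is affine in each variable, with slope of $\ell_1$ norm at most 2. Hence $y\mapsto P^B_{\omega(y)}$ satisfies Lemma A.1(ii) in each variable, with constants uniform in the other variables. Let $\mathcal I_i$ denote interpolation in $y_i$. The identity

$$\mathrm{Id}-\mathcal I_1\cdots\mathcal I_{m-1}=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(\mathrm{Id}-\mathcal I_i)$$

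bounds the tensor interpolation error by $O(\varrho^{-D}\log^m(D+2))$. This is at most $\eta$ for our choice of $D$.

The interpolant is a linear combination of the projectors at grid points, so $I-Q_2Q_2^\top$ annihilates it. Thus $\|(I-Q_2Q_2^\top)P_w^B\|_F\le\eta$ for every $w$. By Lemma A.2, Step 5 changes alignments and projectors by $O(\eta)$ and leaves a gap of at least $g/8$.

For the lift, take the first $n$ rows of $Q_1Q_2$. The alignment errors and the squared lifting error are $O(\eta)$, and hence at most $\varepsilon$. The size is at most $k(D+1)^{m-1}$. Steps 4–5 take time polynomial in $\log(1/\eta)$. ∎

### B.4. Proof of Theorem 3.3

The objectives $f_\nu$ and $\tilde f_\nu$ are convex. The gaps make them differentiable, with $\partial_pf_\nu(\gamma)=2\gamma_p(t_p(w(\gamma))+\nu)$ and likewise for $\tilde f_\nu$. Put $d=\tilde\alpha_\nu-\alpha_\nu$. Optimality gives $\nabla\tilde f_\nu(\tilde\alpha_\nu)^\top d\le0$. By (5) and convexity,

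$$\frac{kg+\nu}m\|d\|_1^2\le\nabla f_\nu(\tilde\alpha_\nu)^\top d\le(\nabla f_\nu-\nabla\tilde f_\nu)(\tilde\alpha_\nu)^\top d\le2\varepsilon\|d\|_1.$$

This proves the first claim.

Adding (4) for $A_w$ and for $A_{w'}$ gives $\|P_w-P_{w'}\|_F\le\|A_w-A_{w'}\|_F/g$. Since $\|A_p\|_F\le1$, the map $\gamma\mapsto t(w(\gamma))$ is $O(1)$-Lipschitz on $\Delta$. The distance $e_j$ between the $j$-th iterates therefore satisfies $e_0=0$ and $e_{j+1}\le O_\Psi(e_j+\varepsilon)$. This proves the second claim. ∎

### B.5. Proof of Theorem 4.4

Apply Theorem 4.3 with accuracy $\zeta=c\varepsilon$. The resulting matrices satisfy $0\preceq\tilde A_p\preceq I$ and have gap at least $g/8$. By Theorem 3.3, their weights have error $O(\zeta)$ for every $\nu$. We compress them once more.

For $u\in[0,1]$, let $\gamma(u)$ minimize

$$\phi_u(\gamma)=u\tilde f_0(\gamma)+(1-u)\sum_p\gamma_p^2.$$

Thus $\gamma(1/(1+\nu))=\tilde\alpha_\nu$. Take all derivatives within the hyperplane $\sum_p\gamma_p=1$. By Lemma A.3, and directly for $u=0$, the point $\gamma(u)$ is the unique stationary point, and the Hessian there is at least $g/(4m)$ times the identity. By the Riesz integral argument of B.3, $\tilde P_{w(\gamma)}$ and $\tilde f_0(\gamma)$ are holomorphic and bounded in a complex neighborhood of $\Delta$ of constant radius.

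Fix $u_0\in[0,1]$, and let $\mathcal H$ be the Hessian of $\phi_{u_0}$ at $\gamma(u_0)$. By Cauchy's estimates, the map $\mathcal N_u(\gamma)=\gamma-\mathcal H^{-1}\nabla\phi_u(\gamma)$ satisfies

$$\|\mathcal N_u'(\gamma)\|\lesssim\|\gamma-\gamma(u_0)\|+|u-u_0|,\qquad\|\mathcal N_u(\gamma(u_0))-\gamma(u_0)\|\lesssim|u-u_0|.$$

For complex $u$ in a disc of constant radius about $u_0$, it is therefore a $\frac12$-contraction of a fixed small ball. Its fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $u$. For $u\in[0,1]$ it is real and stationary, so it equals $\gamma(u)$. These extensions agree by the identity theorem. Consequently, $u\mapsto\tilde P_{w(\gamma(u))}$ satisfies Lemma A.1(ii) with constant parameters.

Take $O(\log(1/\zeta))$ Chebyshev nodes $u_i$. Compute points of $\Delta$ within $\zeta^3$ of the $\gamma(u_i)$. By (5), the ellipsoid method does this in time polynomial in $\log(1/\zeta)$. Let $\Pi$ project onto the span of the top-$k$ eigenspaces at these points. Its rank is $O(\log(1/\zeta))$, and Lemma A.1(ii) gives

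$$\|(I-\Pi)\tilde P_{w(\gamma(u))}\|_F\lesssim\zeta^2\qquad\text{for all }u\in[0,1].$$

Output the compressions of the $\tilde A_p$ to this span, and call their objective $f'_\nu$.

Fix $\nu$. Lemma A.2 supplies a rank-$k$ projector inside the span whose alignments are within $O(\zeta^2)$ of $\tilde t(w(\tilde\alpha_\nu))$. Using this projector in the maximum defining $f'_\nu$, and then (5), we obtain

$$f'_\nu(\gamma)\ge\tilde f_\nu(\tilde\alpha_\nu)\big(1+\|\gamma-\tilde\alpha_\nu\|_1^2\big)-O(\zeta^2)\qquad(\gamma\in\Delta).$$

Interlacing gives $f'_\nu(\tilde\alpha_\nu)\le\tilde f_\nu(\tilde\alpha_\nu)$. Every minimizer of $f'_\nu$ is thus within $O(\zeta)$ of $\tilde\alpha_\nu$, uniformly in $\nu$. For small $c$, it is within $\varepsilon$ of $\alpha_\nu$. ∎

### B.6. Proof of Theorem 4.5

**Part (a).** We have $\tau_p=\mathbb E_xK_p(x,x)$ and $M_{pp'}=\mathbb E_{x,y}K_p(x,y)K_{p'}(x,y)$. Hoeffding's inequality gives the required estimates from $O(\varepsilon^{-2}\log(1/\delta))$ samples.

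**Part (b), subsampling.** Let $\eta=c\varepsilon$. Sample $N=O(\eta^{-2}\log(1/\delta))$ points with replacement, or keep the data if $N\ge n$. Let $\hat A_p$ be their normalized kernel matrices.

Let $\varphi(x)$ concatenate column $x$ of each $K_p^{1/2}$, and let $\Theta_p$ project onto the $p$-th block. Put $\Sigma=\mathbb E_x\varphi(x)\varphi(x)^\top$. By Lemma A.1(i) and Hoeffding's inequality, with probability at least $1-\delta$ the sample versions satisfy $\|\hat\Sigma-\Sigma\|_F\le\eta$ and $\|\hat\tau-\tau\|_\infty\le\eta$. Since $M_{pp'}=\|\Theta_p\Sigma\Theta_{p'}\|_F^2$, the error in $M$ is $O(\eta)$.

Fix $w$ and put $W=\sum_p\sqrt{w_p}\,\Theta_p$. The matrices $A_w$ and $W\Sigma W$ have the same nonzero eigenvalues, and the same is true for the sample. For $\eta\le g/3$, the sample therefore has gap at least $g/3$.

Let $\psi(x)=0$ for $x\le\lambda_k(A_w)-2g/3$, let $\psi(x)=1/x$ for $x\ge\lambda_k(A_w)-g/3$, and interpolate linearly. Let $\Phi$ have columns $\varphi(x)/\sqrt n$. Then $A_p=\Phi^\top\Theta_p\Phi$ and $P_w=\Phi^\top W\psi(W\Sigma W)W\Phi$. Hence

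$$t_p(w)=\operatorname{tr}\big(\Theta_p\Sigma W\psi(W\Sigma W)W\Sigma\big).$$

This formula also holds for the sample, with the same $\psi$. For symmetric $X,Y$, expansion in their eigenbases gives $\|\psi(X)-\psi(Y)\|_F\le\operatorname{Lip}(\psi)\|X-Y\|_F$. Since $\|\Sigma\|_F,\|\hat\Sigma\|_F\le m$, all alignment errors are $O(\eta)$.

**Part (b), truncation.** Let $l=\lceil1/\eta\rceil$. Let $\Pi=QQ^\top$ project onto the span of the top $l$ eigenvectors of all the $\hat A_p$. Since $\operatorname{tr}\hat A_p\le1$,

$$\|(I-\Pi)\hat A_p\|\le\eta,\qquad\|(I-\Pi)\hat A_p\|_F^2\le\eta.$$

The first bound and the eigenvalue equation give $d_H\lesssim\eta$ for every $\hat A_w$. By Lemma A.2, compression changes the alignments by $O(\eta)$. By the second bound, it changes $\hat M_{pp'}$ by

$$|\langle\hat A_p-\Pi\hat A_p\Pi,\ \hat A_{p'}-\Pi\hat A_{p'}\Pi\rangle|\le2\eta.$$

Output

$$Q^\top\hat A_pQ\ \oplus\ \frac{\operatorname{tr}((I-\Pi)\hat A_p)}{l}\,I_l.$$

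The added block restores the trace and changes $M$ by at most $\eta$ per entry. Its norm is at most $\eta$, so it leaves the leading eigenspaces unchanged. The size is at most $(m+1)l$.

**Part (b), lower bound.** Take $k$ equal clusters with $n\ge k/\varepsilon$. For every $p$, let

$$K_p(x,y)=\tfrac12\mathbf 1[x,y\text{ are in the same cluster}]+\tfrac12\mathbf 1[x=y].$$

The gap is $1/(2k)$. Also $\tau_1=1$, $F=1/2+k/(2n)$ and $M_{11}\le F^2/k+\varepsilon$. Let $\tilde F$ be the sum of the top $k$ eigenvalues of $\tilde A_1$. By Cauchy–Schwarz,

$$\tilde M_{11}\ge\tilde F^2/k+(\tilde\tau_1-\tilde F)^2/s.$$

Thus $(1/2-O(\varepsilon))^2/s\le O(\varepsilon)$, which gives $s=\Omega(1/\varepsilon)$.

**The iterates.** The matrix $Y$ in (1) satisfies $Y\succeq\nu\mu I$. Let $\beta,\beta'$ be minimizers for $Y$ and for a symmetric perturbation $Y'$. Adding their first-order optimality conditions gives

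$$\nu\mu\|\beta-\beta'\|^2\le(\beta-\beta')^\top(Y'-Y)\beta'.$$

Hence $\|\beta-\beta'\|\le\|Y'-Y\|/(\nu\mu)$. The recursion of B.4 now applies. ∎

### B.7. Proof of Theorem 4.6

The construction (6), and the bound (7) for $y=h_j$, use only $\lambda_k(A_w)\ge g$. Lemma A.2(i) therefore gives $|F-\tilde F|\lesssim\eta$ on $\Delta$ for the matrices $B_p$. It follows that $|f_\nu-\tilde f_\nu|\lesssim\eta$ and $f_\nu(\tilde\alpha_\nu)-f_\nu(\alpha_\nu)\lesssim\eta$. By (5), $\|\tilde\alpha_\nu-\alpha_\nu\|_1\lesssim\sqrt\eta$ for all $\nu$. The size is $mr\binom{q+m}m$, and Lemma 4.1 bounds the cost. ∎

### B.8. Proof of Theorem 5.1

Put $c=4^{-k}$, $d_j=2\cdot4^{-j}$ and $D_0=\sum_{j<k}d_j$. Then $d_1=1/2$, $d_k=2c$ and $\sum_{j\ge2}d_j=1/6$.

**Part (a).** The data points are pairs $(i,\sigma)$, where $i\in[n']$ and $\sigma\in\{\pm1\}^k$ has $\sigma_1=1$. Each $i$ carries a hidden bit $b_i$. Put $v_i=\sqrt{(1+b_i)/2}$, $c_1=c$, and $c_p=2c$ for $p\ge2$. Define

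$$K_p\big((i,\sigma),(i',\sigma')\big)=\sum_{j<k}d_j\sigma_j\sigma_j'+c_pv_iv_{i'}\sigma_k\sigma_k'.$$

The $A_p$ have common eigenvectors. Their nonzero eigenvalues are $d_1,\dots,d_{k-1}$ and $c_p(1+\bar b)/2$, where $\bar b$ is the mean bit. Every such input meets the hypotheses.

The alignments $t_p=D_0+c_p(1+\bar b)/2$ do not depend on $w$. The first optimal weight is therefore $(1+(m-1)t_1/t_2)^{-1}$. Its derivative in $\bar b\in[0,1]$ is at least a constant $c'>0$.

Let $h=\varepsilon/c'$. Draw the bits independently with mean either $1/2$ or $1/2+5h$. For large $n'$, $\bar b$ is within $h$ of its mean with probability at least $1-\delta$. The algorithm then distinguishes the two cases with error at most $2\delta$ in each.

By the Bretagnolle–Huber inequality, the sum of the two errors is at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the transcripts. Hence $\mathrm{KL}\ge\log(1/(8\delta))\ge\frac14\log(1/\delta)$. Each evaluation can be answered by revealing at most two bits. By the chain rule, KL is at most $O(h^2)$ times the expected number of evaluations. This proves (a).

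**A family for (b) and (c).** Let $d=m-1$. For an integer $q\ge2$, put

$$\mathcal A=\{1/q,2/q,\dots,1\}^d,\qquad N=q^d,\qquad\kappa=1/(16N).$$

Set $a_m=0$ for $a\in\mathcal A$. For $v\in[\kappa/2,\kappa]^{\mathcal A}$, define

$$C_p=\begin{pmatrix}1&v^\top\\v&\kappa\operatorname{diag}(1+a_p)_{a\in\mathcal A}\end{pmatrix}.$$

These matrices are PSD, because the Schur complement of the diagonal block is at least $1-N\kappa$. The entries other than the top-left one sum to at most $1/4$. Thus the top eigenvalue $\lambda_v(w)$ of $C_w$ lies in $[1,5/4]$, and the next is at most $1/4$.

Let $\mathcal W$ consist of $N+k$ columns of a Hadamard matrix, the first being all ones. Set

$$K_p=\mathcal W\big(\operatorname{diag}(d_1,\dots,d_{k-1})\oplus cC_p\big)\mathcal W^\top.$$

Then $A_p$ is an isometric copy of the middle matrix. The hypotheses hold, and $F(w)=D_0+c\lambda_v(w)$.

For $z\in\mathcal A$, consider the points of $\Delta$ whose first $d$ coordinates are $uz/(2d)$, with $0\le u\le2$. By the intermediate value theorem, one of them, $w^z$, has $u=\lambda_v(w^z)-\kappa$. Call this value $u_z$; it lies in $[15/16,5/4]$. With $\kappa'=\kappa/(2d)$,

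$$\frac1{\lambda_v(w^z)-\kappa-\kappa a^\top w^z}=\frac{\Gamma_{za}}{u_z},\qquad\Gamma_{za}:=\frac1{1-\kappa'z^\top a}.\tag{8}$$

Expanding $\Gamma$ in monomials writes it as a sum of PSD rank-one matrices. Keeping the exponents in $\{0,\dots,q-1\}^d$ gives $\Gamma\succeq\kappa'^{\,dq}\mathcal V\mathcal V^\top$, where $\mathcal V$ is the $d$-th tensor power of the Vandermonde matrix on $\{1/q,\dots,1\}$.

Each Lagrange polynomial on these nodes has coefficients of $\ell_1$ norm at most $(2q)^{q-1}$. Hence $\|\mathcal V^{-1}\|\le(2q)^{dq}$, and

$$\lambda_{\min}(\Gamma)\ge\sigma_0:=\kappa'^{\,dq}(2q)^{-2dq}.$$

Choose the largest $q$ with

$$\kappa\sigma_0/\sqrt N\ge\varepsilon^{1/4}.\tag{9}$$

The left side is $\exp(-\Theta(q\log q))$, so $N=\Theta(\ell_\varepsilon^{\,m-1})$.

**Part (b).** Fix any $v$. By (8), the top eigenvector of $C_{w^z}$ is proportional to $(1,(v_a\Gamma_{za}/u_z)_a)$, a vector of norm at most $\sqrt2$. Let $X$ contain these $N$ eigenvectors, normalized. Its lower block is $\Gamma$, multiplied on one side by a diagonal matrix with entries at least $\kappa/2$ and on the other by one with entries at least $1/2$. Thus the smallest singular value of $X$ is at least $\kappa\sigma_0/4$. Embed the columns isometrically in $\mathbb R^n$, so that column $z$ lies in the range of $P_{w^z}$.

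Suppose that a liftable core kernel has size $s<N$. Let $\Pi$ project onto the range of its lift. Then $\|(I-\Pi)P_w\|_F\le\sqrt\varepsilon$ for all $w$. Some unit vector $y$ has $\Pi Xy=0$, and therefore

$$\kappa\sigma_0/4\le\|Xy\|\le\|(I-\Pi)X\|_F\le\sqrt{N\varepsilon}.$$

This contradicts (9) for small $\varepsilon$.

**Part (c).** The eigenvalue $\lambda_v(w)$ is a zero of

$$\psi_v(\lambda)=\lambda-1-\sum_a\frac{v_a^2}{\lambda-\kappa-\kappa a^\top w},$$

which is 2-Lipschitz for $\lambda\ge1$. For two vectors $v,v'$, put $\zeta=\sup_w|\lambda_v(w)-\lambda_{v'}(w)|$.

Evaluate $\psi_{v'}-\psi_v$ at $\lambda_v(w^z)$, using the points $w^z$ chosen for $v$. Its absolute value is at most $2\zeta$. By (8), $\|\Gamma(v^2-v'^2)\|_\infty\le3\zeta$, where squares are entrywise. Since $v_a+v_a'\ge\kappa$, (9) gives

$$\|v-v'\|_\infty\le\frac{3\zeta\sqrt N}{\kappa\sigma_0}\le3\zeta\varepsilon^{-1/4}.$$

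Restrict $v$ to a grid of spacing $\sqrt\varepsilon$. As $\kappa\ge\varepsilon^{1/4}$, this leaves at least $(\varepsilon^{-1/4}/2)^N$ inputs. Their functions $F$ are pairwise at least $c\varepsilon^{3/4}/3$ apart in the supremum norm.

Suppose that each has an $\varepsilon$-uniform core kernel of size $s$, padding with zeros if necessary. Then $|\tilde F-F|\le\varepsilon$, and evaluating at the vertices of $\Delta$ gives $\|\tilde A_p\|\le2/3+\varepsilon\le1$. The function $\tilde F$ is $k$-Lipschitz in the norm $\max_p\|\tilde A_p\|$. For small $\varepsilon$, the core kernels are therefore $\varepsilon$-separated in the unit ball of a normed space of dimension at most $ms^2$. Comparing volumes gives

$$(\varepsilon^{-1/4}/2)^N\le(3/\varepsilon)^{ms^2}.$$

Hence $s=\Omega(\sqrt N)=\Omega(\ell_\varepsilon^{\,(m-1)/2})$. ∎
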